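# A Short Proof of the Characterisation of Monotone Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Börgers, Morales and Sarin characterised monotone learning rules as a class of modified Cross rules, and showed that all of them are absolutely expedient. This paper derives both conclusions from one identity for the expected change in the probability of a set of actions. The proof needs no induction, no quadratic form and no continuity assumption. It also shows that a monotone rule shifts probability, on average, across every payoff threshold in the direction of the better actions.

## 1 Introduction

Consider an agent who draws an action from a probability distribution, sees the payoff of that action only, and then revises the distribution. Her learning rule is *monotone* if, whatever the payoff distributions, the revision raises on average the probability of the best actions. It is *absolutely expedient* if it raises on average her expected payoff.

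The main theorem of Börgers, Morales and Sarin [1], henceforth BMS, consists of their Propositions 1 to 3. A rule is monotone exactly when it applies Cross' rule [4] to affine transformations of the payoff whose coefficients satisfy certain adding-up and sign conditions. Every such rule is absolutely expedient. The purpose of this paper is to prove the whole of this theorem, from the definitions, by a simpler argument.

The idea is to fix a threshold and call an action good if its expected payoff reaches the threshold. If every action paid exactly the threshold, nothing would move on average. Now raise the payoffs of the good actions to their true values, and lower those of the others. Each of these changes favours the good actions. With the threshold at the highest expected payoff, this is monotonicity. Integrated over all thresholds, it is absolute expediency.

BMS treat these two conclusions separately. For absolute expediency they use an induction on the number of distinct expected payoffs, comparing two environments at each stage. The closest later work is that of Oyarzun [7], who characterises all absolutely expedient rules by writing the expected gain as a quadratic form. That approach also allows one to avoid the induction, but as a second argument placed on top of the characterisation of monotonicity. Here, absolute expediency takes one line once the characterisation is proved. Remark 2 makes the comparison explicit.

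Some ingredients are borrowed. The concept of unbiasedness, the derivation of linearity by comparing a sure payoff with a lottery, and the use of deterministic test environments come from BMS. Schlag [9] obtains linearity in a similar spirit for imitation rules. As I recall, the published version [2] of BMS already dispenses with continuity by perturbing probabilities, so I claim no novelty for that device.¹ The two properties originate in work on learning automata [5], [10], where linearity in payoffs is assumed; see [6]. What this paper adds is the threshold identity, and its use to obtain necessity, sufficiency and absolute expediency together.

Sections 2 and 3 give the definitions, and Section 4 the results. Section 5 shows that the long run claim in [1] is false as stated, and repairs it. Section 6 covers larger state spaces. The proofs are in the Appendix.

¹ Result numbers attributed to BMS refer to [1]. My account of [2] and [7] rests on their abstracts and on recollection, not on a line by line comparison.

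## 2 Framework

Let $S$ be a finite set of at least two actions. A *state* is a probability vector $\sigma=(\sigma_i)_{i\in S}\in\Delta(S)$. It is *interior* if all $\sigma_i$ are positive.

**Definition 1** *An* environment *$E$ assigns to each action $i$ a finitely supported payoff distribution $\mu_i$ on $[0,1]$.*

Write $\pi_i$ for the mean of $\mu_i$, and $S^*$ for the set of actions with the largest mean. The environment is *trivial* if $S^*=S$.

**Definition 2** *A* learning rule *is a map $L:\Delta(S)\times S\times[0,1]\to\Delta(S)$.*

Here $L(\sigma,j,x)$ is the new state after action $j$, chosen in state $\sigma$, has paid $x$. No regularity of $L$ is assumed unless stated.

## 3 Absolute Expediency and Monotonicity

The arguments concern one state at a time, so $\sigma$ will usually be left out of the notation. For $U\subseteq S$, let $L_U(j,x)$ be the probability which $L(\sigma,j,x)$ gives to $U$. The expected change in the probability of $U$ is

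$$f(U)=\sum_{j\in S}\sigma_j\int L_U(j,x)\,d\mu_j(x)-\sigma(U).\tag{F}$$

For $U=\{i\}$ write $L_i$ and $f_i$. Note that $\sum_i f_i=f(S)=0$. The expected change in expected payoff is $g=\sum_i\pi_if_i$.

**Definition 3** *A rule is* monotone *if $f(S^*)>0$ at every interior state in every non-trivial environment. It is* absolutely expedient *if $g>0$ in the same circumstances.*

## 4 Monotone Learning Rules

**Example 1** (Cross [4].) When action $j$ pays $x$, a fraction $x$ of the probability of each other action is transferred to $j$. Then $f_i=\sigma_i(\pi_i-\sum_j\sigma_j\pi_j)$, as in the replicator dynamics [3].

In this example there is no expected movement when all actions are equally good.

**Definition 4** *A rule is* unbiased *if $f_i=0$ for all $i$, at every interior state in every trivial environment.*

**Proposition 1** *A rule is unbiased if and only if at each interior state there are numbers $A_{ji},B_{ji}$ $(i,j\in S)$ such that, for all $i\in S$ and $x\in[0,1]$,*

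$$L_i(i,x)=\sigma_i+(1-\sigma_i)(A_{ii}+B_{ii}x),\tag{1}$$

$$L_i(j,x)=\sigma_i-\sigma_i(A_{ji}+B_{ji}x)\quad\text{for } j\ne i,\tag{2}$$

$$A_{ii}=\sum_{j\in S}\sigma_jA_{ji},\tag{3}$$

$$B_{ii}=\sum_{j\in S}\sigma_jB_{ji}.\tag{4}$$

**Remark 1** BMS assume that $L$ is continuously differentiable, and assert (1) and (2) at boundary states too. The Appendix shows that this extension holds for every continuous unbiased rule. It is not used elsewhere.

The following identity is the key to the remaining results.

**Lemma 1** *For an unbiased rule, an interior state, any environment, any $U\subseteq S$ and any $t\in[0,1]$,*

$$f(U)=\sum_{i\in U}\sum_{j\notin U}\sigma_i\sigma_j\big[B_{ij}(\pi_i-t)+B_{ji}(t-\pi_j)\big].\tag{5}$$

The left side does not involve $t$, so $t$ can be chosen to make the signs on the right evident. In particular, both payoff differences are non-negative when $U$ is the set

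$$U_t=\{i\in S:\pi_i\ge t\}.$$

**Definition 5** *An unbiased rule is* cross-negative *if at each interior state:*

*(i) $B_{ji}\ge0$ whenever $j\ne i$;*

*(ii) for each non-empty $U\subsetneq S$ there are $i\in U$ and $j\notin U$ with $B_{ji}\neq0$.*

**Proposition 2** *The following are equivalent.*

*(a) $L$ is monotone.*

*(b) $L$ is unbiased and cross-negative.*

*(c) At every interior state and in every environment, $f(U_t)>0$ whenever $\min_i\pi_i<t\le\max_i\pi_i$.*

The equivalence of (a) and (b) is the characterisation of BMS. Statement (c) says that the mean payoff of the action chosen tomorrow first-order stochastically dominates that of the action chosen today. The usual formula for a mean as an integral of tail probabilities then gives the last part of their theorem.

**Proposition 3** *Monotonicity implies absolute expediency.*

**Remark 2** To prove Proposition 3 by a quadratic form, one can start from $f_i=\sum_j\sigma_i\sigma_jB_{ji}(\pi_i-\pi_j)$, show that corresponding row and column sums of the matrix $(\sigma_i\sigma_jB_{ji})$ agree, and symmetrise to get $g=\frac12\sum_{i,j}\sigma_i\sigma_jB_{ji}(\pi_i-\pi_j)^2$. Cross-negativity is then applied twice, once to $f(S^*)$ and once to $g$. With (5) there is no symmetrisation, and a single inspection of signs gives both conclusions as well as (c).

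## 5 Stationary Environments

This section is not needed for the main theorem. For $\varepsilon\in(0,1)$ let $L^\varepsilon(\sigma,j,x)=(1-\varepsilon)\sigma+\varepsilon L(\sigma,j,x)$. Let $\sigma^0,\sigma^1,\dots$ be the states generated by $L^\varepsilon$ in a fixed environment, with $\sigma^0$ interior. Write $\phi^\varepsilon$ for the probability that $\sigma^n(S^*)\to1$. Proposition 8 of [1], a draft which its authors mark as incomplete, asserts that $\phi^\varepsilon\to1$ as $\varepsilon\to0$ for every smooth monotone rule. This fails.

**Example 2** Let $S=\{1,2,3\}$. Action 3 is a neighbour of 1 and of 2, but 1 and 2 are not neighbours. When $j$ pays $x$, a fraction $x$ of the probability of each neighbour of $j$ is transferred to $j$. The rule is polynomial, and $f_i$ is the sum of $\sigma_i\sigma_j(\pi_i-\pi_j)$ over the neighbours $j$ of $i$. As the neighbour graph is connected, the rule is monotone.

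Let actions $1,2,3$ pay $1,\frac12,0$ for sure. Playing 3 changes nothing, and playing 1 or 2 takes probability only from 3. Hence $\sigma^0_1\le\sigma^n_1\le1-\sigma^0_2$ for all $n$, and $\phi^\varepsilon=0$ for every $\varepsilon$.

The example also contradicts Propositions 5 and 6 of [1]. The proof of Proposition 5 there takes $f(S^*)$ to be positive at certain boundary states, which monotonicity does not guarantee. With that hypothesis added, the long run claim is true.

**Proposition 4** *Let $L$ be continuous and monotone. Fix a non-trivial environment in which $f(S^*)>0$ at every state, interior or not, with $0<\sigma(S^*)<1$. Then $\phi^\varepsilon\to1$ as $\varepsilon\to0$.*

Results of this type are well known; see [6], [8], [10]. The Appendix gives a short martingale proof which needs no differential equation.

## 6 Larger State Spaces

BMS also allow a general state $v$, updated to $L(v,j,x)$, with choice probabilities $h(v)$. In that model $f$ and $g$ are computed from $\sigma=h(v)$ and the induced rule $(j,x)\mapsto h(L(v,j,x))$. The general rule is therefore monotone, or absolutely expedient, exactly when the induced rule is so at each $v$ with $h(v)$ interior. This is Theorem 1 of [1]. The proofs of Propositions 1 to 3 below never vary the state, so they apply to each induced rule without change.

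## 7 Appendix

In the first four proofs an interior state $\sigma$ is fixed. These four proofs establish the main theorem.

**Proof of Proposition 1.** Since $0<\sigma_i<1$, equations (1) and (2) just say that each $L_i(j,\cdot)$ is affine. An unbiased rule has this property. Indeed, let every action pay $x$ for sure, and then replace the payoff of $j$ by a lottery on $\{0,1\}$ with mean $x$. Both environments are trivial, so $f_i=0$ in both. Only the $j$-th term of (F) is affected, so

$$L_i(j,x)=(1-x)L_i(j,0)+xL_i(j,1).\tag{6}$$

For any rule of the form (1) and (2), in a trivial environment with common mean $x$, (F) reads

$$f_i=\sigma_i\Big[A_{ii}-\sum_j\sigma_jA_{ji}+\Big(B_{ii}-\sum_j\sigma_jB_{ji}\Big)x\Big].$$

This vanishes for all $x\in[0,1]$ exactly when (3) and (4) hold. ∎

**Proof of Lemma 1.** Let $c_k$ be the slope of the affine function $L_U(k,\cdot)$. Since $f(U)=0$ when every action pays $t$, (F) gives

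$$f(U)=\sum_k\sigma_kc_k(\pi_k-t).$$

For $j\notin U$, (2) gives $c_j=-\sum_{i\in U}\sigma_iB_{ji}$. For $i\in U$, (2) and $L_U=1-L_{S\setminus U}$ give $c_i=\sum_{j\notin U}\sigma_jB_{ij}$. This is (5). ∎

**Proof of Proposition 2.**

*(a) implies (b).* First, in any environment $E$,

$$f_i\ge0\quad\text{for every } i\in S^*.\tag{7}$$

To see this, let $E'$ pay 1 to $i$ and 0 to the other actions. For $0<\delta<1$, action $i$ is the only best action under the distributions $(1-\delta)\mu_k+\delta\mu'_k$. By (F) and monotonicity, $(1-\delta)f_i(E)+\delta f_i(E')>0$. Let $\delta\to0$.

In a trivial environment the $f_i$ are thus all non-negative. They sum to zero, so $L$ is unbiased. Now apply (5) with $t=1$, twice.

- Let $j$ pay 0 and all other actions pay 1. For $i\neq j$, (7) gives $0\le f_i=\sigma_i\sigma_jB_{ji}$. This is (i).
- Let the actions in a non-empty $U\subsetneq S$ pay 1 and the others pay 0. Then $0<f(U)=\sum_{i\in U}\sum_{j\notin U}\sigma_i\sigma_jB_{ji}$. This gives (ii).

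*(b) implies (c).* Apply (5) to $U=U_t$, a non-empty proper subset of $S$. For $i\in U$ and $j\notin U$ we have $\pi_i-t\ge0$ and $t-\pi_j>0$. Every term is non-negative by (i), and some term is positive by (ii).

*(c) implies (a).* Take $t=\max_i\pi_i$. ∎

**Proof of Proposition 3.** Since $\pi_i=\int_0^1\mathbf 1\{i\in U_t\}\,dt$, we have

$$g=\int_0^1f(U_t)\,dt.$$

By (c) the integrand is positive on $(\min_i\pi_i,\max_i\pi_i]$, which has positive length in a non-trivial environment. Elsewhere $U_t$ is $S$ or empty, and the integrand is zero. ∎

**Proof of Remark 1.** At interior states an unbiased rule satisfies (6) and $\sum_j\sigma_jL_i(j,x)=\sigma_i$. By continuity both hold at all states. By the first, coefficients satisfying (1) or (2) exist whenever the factor $1-\sigma_i$ or $\sigma_i$ in that equation is non-zero.

By the second, $L_i(j,x)=0$ if $\sigma_i=0<\sigma_j$. For $j\ne i$ such states are dense in the face $\sigma_i=0$, so (2) holds on that whole face with any coefficients. Finally, if $\sigma_i=1$, it follows that $L_k(i,x)=0$ for all $k\ne i$. Hence $L_i(i,x)=1$, and (1) holds with any coefficients. ∎

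**Proof of Proposition 4.** Put $p_n=\sigma^n(S^*)$, and let $d_n$ be the value of $f(S^*)$ for the rule $L$ at $\sigma^n$. By monotonicity and continuity, $d_n\ge0$. The process

$$M_n=p_n-p_0-\varepsilon\sum_{m<n}d_m$$

is a martingale. Its increments have conditional variance at most $\varepsilon^2$, because $|p_{n+1}-p_n|\le\varepsilon$. Taking expectations gives $\varepsilon\,\mathbb E\sum_nd_n\le1$, so $d_n\to0$ almost surely. The bounded submartingale $p_n$ converges almost surely to some $p_\infty$.

Take $0<a<p_0<b<1$. On the compact set of states with $a\le\sigma(S^*)\le b$, the continuous function $f(S^*)$ has a minimum $\xi>0$, which does not depend on $\varepsilon$. Hence $p_\infty\notin(a,b)$ almost surely. As $a$ and $b$ are arbitrary, $p_\infty\in\{0,1\}$ almost surely, and $\phi^\varepsilon=\mathbb Ep_\infty$.

Let $\tau$ be the first $n$ with $p_n\notin[a,b]$. Since $d_n\ge\xi$ for $n<\tau$, we have $\varepsilon\xi\,\mathbb E\tau\le1$. Orthogonality of martingale increments and Fatou's lemma give $\mathbb EM_\tau^2\le\varepsilon^2\,\mathbb E\tau\le\varepsilon/\xi$. If $p_\tau<a$, then $M_\tau<a-p_0$. Optional stopping and Chebyshev's inequality therefore yield

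$$\phi^\varepsilon\ge\mathbb Ep_\tau\ge b\Big(1-\frac{\varepsilon}{\xi(p_0-a)^2}\Big).$$

Let $\varepsilon\to0$, and then $b\to1$. ∎
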